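\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\area}{area}

\title{On Convergence of the Secant Method\\
at Multiple Roots in the Complex Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a root of multiplicity $m\ge2$, the secant method is expected to
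converge Q-linearly, with the constant $c_m\in(0,1)$ that solves
$c^m+c^{m-1}=1$. For holomorphic functions and every $m$, we prove that
this happens with probability tending to one when the two initial values
are drawn uniformly from a shrinking complex disc about the root. It also
happens for almost every initial pair whose iterates converge to the root.
For $m\le3$, no sequence that stays sufficiently near the root is
exceptional. For $m\ge4$, some such sequences converge sublinearly and
some do not converge. We deduce that the secant method finds a root of a
nonconstant polynomial from almost every complex initial pair if and only
if the polynomial has degree at most two or only one distinct root.
Finally, for initial errors close to a common ray, we find the exact rate
for a class of interpolation methods with arbitrary finite memory.
\end{abstract}

\section{Introduction}
\label{sec:intro}

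The secant method solves a nonlinear equation $f(x)=0$ by the scheme
\begin{equation}\label{eq:secant}
  x_{n+1}=x_n-\frac{f(x_n)}{f[x_{n-1},x_n]},\qquad
  f[x,y]:=\frac{f(x)-f(y)}{x-y}.
\end{equation}
It costs one function value per step, and it applies without change to
complex $x$, as is needed for the roots of polynomials and other analytic
functions. For a root $\alpha$, we write $e_n:=x_n-\alpha$ for the errors
and $k_n:=e_{n+1}/e_n$ for their ratios.

When $\alpha$ is simple, all initial values near $\alpha$ give
convergence, and the Q-order is the golden ratio if $f''(\alpha)\ne0$.
Tan, Ye, Zhang, and Zhao~\cite{TYZZ} give a full proof for real functions.
Bedford and Frigge~\cite{BF} and Freeman~\cite{Freeman} study the
holomorphic case.

When $\alpha$ has multiplicity $m\ge2$, closeness to $\alpha$ is no longer
enough. The expected behavior~\cite{Diez,Espelid} is $k_n\to c_m$, where
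$c_m$ is the solution in $(0,1)$ of
\begin{equation}\label{eq:char}
  k^m+k^{m-1}=1.
\end{equation}
Stewart~\cite{Stewart} developed a local theory of such linear regimes for
multipoint iterations. Garijo and Jarque~\cite{GJ2} showed that the
behavior near a multiple root of a real polynomial depends on the parity
of $m$. Tan et al.~\cite{TYZZ} proved Q-linear convergence for real
$f\in\mathcal C^{m+1}$, provided that $k_0$ is a real number outside a
countable set and $|e_0|$ is sufficiently small. They compare $k_{n+1}$
with $h_m(k_n)$, where
\begin{equation}\label{eq:h}
  h_m(k):=\frac{1-k^{m-1}}{1-k^m},
\end{equation}
and follow the images of real intervals under $h_m$. We take this map as
our starting point. On the complex plane it has degree $m-1$, and it
produces behavior that is absent from the real line.

\begin{example}\label{ex:three}
Let $f(x)=x^3$ and $k_0=(-1+\ii\sqrt7)/2$. Then $k_0^2+k_0+1=-1$, so the
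ratios alternate between $k_0$ and $\bar k_0$, and $x_{n+2}=2x_n$. The
iteration diverges for every $x_0\neq0$, although the multiplicity is odd.
\end{example}

\begin{example}\label{ex:four}
Let $f(x)=x^4$, and let $k_0\approx-0.219+0.914\,\ii$ be a nonreal
solution of \eqref{eq:char}. Then $x_n=k_0^nx_0$ converges Q-linearly,
but with the constant $|k_0|\approx0.940$ in place of $c_4\approx0.819$.
\end{example}

If, for some $m$, one such cycle of ratios were attracting, then the
expected behavior would fail for $x^m$ on an open cone of initial values.
To our knowledge, this possibility has not been excluded in the
literature. We therefore ask three questions.
\begin{enumerate}
\item[(Q-1)] Which complex initial values near a multiple root lead to
  $k_n\to c_m$, and how likely is a random pair to do so?
\item[(Q-2)] How do the remaining sequences behave?
\item[(Q-3)] What replaces $c_m$ when more than two iterates are
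  interpolated?
\end{enumerate}

For (Q-1), Theorem~\ref{thm:cantor} shows that, for every $m$, the point
$c_m$ attracts all ratios outside a compact set of area zero, which is a
Cantor set if $m\ge3$. Our main result, Theorem~\ref{thm:main}, carries
this over to every holomorphic $f$. A random pair within distance
$\epsilon$ of $\alpha$ has the expected behavior with probability
$1-O(\epsilon^\kappa)$ for some $\kappa>0$. Almost every pair whose
iterates converge to $\alpha$ also has this behavior, wherever it starts.

For (Q-2), Theorems~\ref{thm:small} and~\ref{thm:large} locate a threshold
at $m=4$. Below it, every exceptional iteration breaks down or leaves a
fixed neighborhood of $\alpha$. From it on, $|e_n|$ can follow any small
and slowly varying sequence up to a constant factor.

For (Q-3), Theorem~\ref{thm:memory} treats a class of methods that
includes inverse polynomial interpolation and rational interpolation with
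a linear numerator. For small initial errors with ratios near given
positive numbers, the rate is the fixed point of a product of the maps
\eqref{eq:h}.

In summary, this paper contributes:
\begin{itemize}
\item a description of the complex secant method near roots of all
  multiplicities, including a local convergence test in terms of the two
  initial residuals (Corollary~\ref{cor:test});
\item the list of all polynomials for which the method finds a root from
  almost every complex initial pair (Theorem~\ref{thm:poly});
\item exact rates and a comparison of efficiency for methods with more
  memory, under the above condition on the initial errors
  (Corollary~\ref{cor:eff}).
\end{itemize}

Section~\ref{sec:pre} fixes notation and collects basic lemmas.
Section~\ref{sec:ratio} analyzes $h_m$. Section~\ref{sec:root} answers
(Q-1) and (Q-2), Section~\ref{sec:memory} treats (Q-3), and
Section~\ref{sec:conclusion} contains closing remarks.

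\section{Preliminaries and notation}
\label{sec:pre}

Unless stated otherwise, $f$ is holomorphic on a connected open set
$\Omega\subseteq\C$, and $\alpha\in\Omega$ is a root of multiplicity
$m\ge2$. After a translation, $\alpha=0$ and $f(x)=x^mg(x)$ with
$g(0)\ne0$. We write $\Ch$ for the Riemann sphere, $\D_t$ for the disc
$\{|z|<t\}$, $h$ for $h_m$, and $h^n$ for the $n$th iterate of $h$.

\subsection{Regular initial pairs}

We set $f[x,x]:=f'(x)$. The iteration \emph{terminates} when an iterate is
a root. It \emph{breaks down} if, before that, a divided difference
vanishes or an iterate leaves $\Omega$. A vanishing divided difference is
recorded as a ratio equal to $\infty$.

\begin{definition}\label{def:regular}
A pair $(x_0,x_1)$ is \emph{regular} if the iteration does not break down
and either terminates at $\alpha$ or satisfies $k_n\to c_m$.
\end{definition}

In the second case, $\{x_n\}$ converges Q-linearly to $\alpha$ with
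asymptotic error constant (AEC) $\lim|e_{n+1}|/|e_n|=c_m$. The first case
is rare, by the following lemma.

\begin{lemma}\label{lem:null}
Let $f$ be holomorphic and not affine on $\Omega$, and let $Z\subset\C^2$
be a Lebesgue null set. Then the initial pairs with $(x_n,x_{n+1})\in Z$
for some $n$ form a null set. In particular, almost no pair leads to
termination or to a vanishing divided difference.
\end{lemma}
\begin{proof}
The map $(x,y)\mapsto(y,\,y-f(y)/f[x,y])$ has Jacobian determinant
$-f(y)\,\partial_xf[x,y]/f[x,y]^2$. This is a nonzero meromorphic
function, because $\partial_xf[x,y]=f''(x)/2$ on the diagonal. Hence the
map is a local diffeomorphism off a null set, and preimages of null sets
are null.
\end{proof}

\subsection{Holomorphic maps of a disc}

\begin{lemma}\label{lem:disc}
Let $0<r<t$, and let $F$ be holomorphic on $\D_t$.
\begin{enumerate}
\item[(i)] If $F(\D_t)\subseteq\D_r$, then $F$ has Lipschitz constant at
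  most $r/t$ for the hyperbolic distance of $\D_t$.
\item[(ii)] If $F$ is injective, then
  $\area F(\D_r)\le(r/t)^2\area F(\D_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Schwarz--Pick lemma, $(t/r)F$ does not increase hyperbolic
distances. Multiplication by $r/t$ has Lipschitz constant $r/t$, which
gives (i). If $F(z)=\sum a_nz^n$ is injective, then
$\area F(\D_r)=\pi\sum_{n\ge1}n|a_n|^2r^{2n}$, which gives (ii).
\end{proof}

\subsection{The recurrence for the ratios}

Let $s_j(k):=1+k+\dots+k^{j-1}$, so that $h=s_{m-1}/s_m$. Since
$s_m-ks_{m-1}=1$, this fraction is reduced. Thus $h$ has degree $m-1$, its
poles are simple, and it has a simple zero at $\infty$. Its fixed points
are the solutions of \eqref{eq:char}. Let $\sigma$ denote the chordal
distance on $\Ch$.

\begin{lemma}\label{lem:rec}
There exist $\delta_0,C_0>0$ and a holomorphic $\Ch$-valued map $H(e,k)$,
defined for $|e|,|ek|\le\delta_0$, such that $k_{n+1}=H(e_n,k_n)$ whenever
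$0<|e_n|,|e_{n+1}|\le\delta_0$, and
\[
  \sigma\big(H(e,k),h(k)\big)\le C_0\max(|e|,|ek|).
\]
\end{lemma}
\begin{proof}
Put $\tau:=e\,g[e,ek]/g(e)=O(e)$, so that $g(ek)/g(e)=1+\tau(k-1)$. By
\eqref{eq:secant}, the next ratio is
\[
  \frac{f(e)-f(ek)/k}{f(e)-f(ek)}
  =\frac{s_{m-1}(k)+\tau k^{m-1}}{s_m(k)+\tau k^m}=:H(e,k).
\]
The vector $(s_{m-1}(k),s_m(k))$ never vanishes, so its norm is at least a
constant times $\max(1,|k|)^{m-1}$. The added vector $\tau(k^{m-1},k^m)$
therefore has relative size $O(|e|\max(1,|k|))$. For small $\delta_0$,
this shows that $H$ is holomorphic and proves the bound.
\end{proof}

\section{Analysis of the ratio map}
\label{sec:ratio}

In this section $\nu:=m-1$ and $\gamma:=(m-1)/m$. We first locate the
critical values of $h$.

\begin{lemma}\label{lem:crit}
Every critical value $v\neq1$ of $h$ satisfies $|v|<\gamma$ and
$v^{m-1}(1-v)=\gamma^{m-1}/m$.
\end{lemma}
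\begin{proof}
The poles and $\infty$ are not critical points. Elsewhere,
\[
  h'(k)=-\frac{k^{m-2}(k^m-mk+m-1)}{(1-k^m)^2},\qquad
  h'(1)=-\frac{m-1}{2m}\ne0 .
\]
Since $h(0)=1$, we have $v=h(z)$ for some $z\ne1$ with $s_m(z)=m$. This
equation forces $|z|>1$. Moreover,
\[
  v=\frac{s_m(z)-1}{z\,s_m(z)}=\frac{\gamma}{z},\qquad
  1-v=\frac{z^{m-1}}{s_m(z)}=\frac{z^{m-1}}{m},
\]
and both assertions follow.
\end{proof}

\begin{notation}\label{ntn:K}
Define the closed sectors
\begin{align*}
  \Sigma_1&:=\{r\ee^{\ii\theta}:\ 0\le r\le1,\ \nu|\theta|\le\pi/2\},\\
  \Sigma_2&:=\{r\ee^{\ii\theta}:\ 0\le r\le2^{1/\nu},\ \nu|\theta|\le0.7\}.
\end{align*}
Let $\Sigma$ be the union of their interiors. Let $K$ be the union of
$\Sigma_1$, $\Sigma_2$, and the segments $[0,v]$, where $v$ ranges over the
critical values of $h$ other than $1$.
\end{notation}

The set $K$ is compact and starlike about $0$, and it contains all
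critical values. The next lemma is the key step. It traps these values
for all multiplicities at once.

\begin{lemma}\label{lem:trap}
For every $m\ge2$, we have $h(K)\subset\Sigma$.
\end{lemma}
\begin{proof}
Since $\ee^{0.6}<2$ and $\nu\arcsin(0.6/\nu)\le\arcsin0.6<0.7$, we have
\begin{equation}\label{eq:smalldisc}
  \{k:\ |k-1|\le0.6/\nu\}\subset\Sigma .
\end{equation}
In particular, $h(0)=1\in\Sigma$.

Let $k=r\ee^{\ii\theta}\ne0$ lie in $\Sigma_1\cup\Sigma_2$, and put
$\omega:=\nu|\theta|\le\pi/2$. Then
\[
  \frac1{h(k)}=1+\frac w\nu,\qquad\text{where}\quad
  \frac1w=\frac1\nu\sum_{j=1}^{\nu}k^{-j}.
\]
The terms $k^{-j}$ have arguments between $0$ and $-\nu\theta$, and moduli
at least $\min(1,r^{-\nu})$. Projecting them onto the bisector of this
angle gives $|1/w|\ge\cos(\omega/2)\min(1,r^{-\nu})$. Also
$|\arg w|\le\omega$. Hence $w\ne0$, $\re w\ge0$, and
\[
  |\im w|\le|w|\sin\omega\le2\sin(\omega/2)\max(1,r^\nu).
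\]
The right side is at most $\sqrt2$ on $\Sigma_1$ and at most $1.4$ on
$\Sigma_2$. Therefore $|1+w/\nu|>1$ and
$\nu|\arg(1+w/\nu)|\le\sqrt2<\pi/2$. So $h(k)$ is interior to $\Sigma_1$.

Finally, let $k=tv$, where $0\le t\le1$ and $v$ is as in
Lemma~\ref{lem:crit}. Since $|1-v|>1/m$,
\[
  |1-k|\le t|1-v|+1-t\le|1-v|\,\big(t+m(1-t)\big).
\]
The function $t^{m-1}(t+m(1-t))$ increases on $[0,1]$ and equals $1$ at
$t=1$. Thus $|k^{m-1}(1-k)|\le\gamma^{m-1}/m=\gamma^m/\nu$. Using
$\gamma^m<1/\ee$, we get
\[
  |1-h(k)|=\frac{|k^{m-1}(1-k)|}{|1-k^m|}
  \le\frac{\gamma^m}{\nu(1-\gamma^m)}<\frac1{\nu(\ee-1)}<\frac{0.6}{\nu},
\]
and \eqref{eq:smalldisc} finishes the proof.
\end{proof}

The passage from this lemma to a Cantor set is a standard construction in
complex dynamics~\cite{Milnor}. We carry it out because its ingredients
are needed again.

\begin{notation}\label{ntn:U}
Let $U:=\Ch\setminus K$, a simply connected domain. Fix a conformal map
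$\chi:U\to\D_1$ with $\chi(\infty)=0$. Put $V_t:=\chi^{-1}(\D_t)$ and
$\mu(A):=\area\chi(A)$. By Lemma~\ref{lem:trap}, $h^{-1}(U)$ lies in the
compact subset $h^{-1}(\Ch\setminus\Sigma)$ of $U$. We may therefore fix
$0<t_0<t_1<t_2<1$ with $h^{-1}(U)\subset V_{t_0}$. Set $V:=V_{t_1}$ and
$\beta:=(t_0/t_1)^2<1$.

As $U$ contains no critical value, $h$ has $m-1$ injective holomorphic
inverse branches $\phi_1,\dots,\phi_{m-1}:U\to V_{t_0}$, with disjoint
images. These images omit $0$ and $\infty$, since $0\in K$ and
$h(\infty)=0$. Finally, define
\[
  J_m:=\{k:\ h^n(k)\in U\text{ for all }n\ge0\},\qquad
  X_m:=J_m\cup\bigcup_{n\ge1}h^{-n}(\infty).
\]
\end{notation}

\begin{theorem}[Dynamics of the ratio map]\label{thm:cantor}
Let $m\ge2$.
\begin{enumerate}
\item[(i)] We have $|h'(c_m)|<1$. For $k\in\Ch$, $h^n(k)\to c_m$ if and
  only if $k\notin J_m$.
\item[(ii)] $J_2=\{-(1+\sqrt5)/2\}$, and $J_m$ is a Cantor set for
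  $m\ge3$.
\item[(iii)] $X_m$ is compact, has area zero, and lies in the annulus
  $1/(4m)<|k|^{m-1}<7m$.
\end{enumerate}
\end{theorem}
\begin{proof}
The domain $\Sigma$ is simply connected and contains the fixed point
$c_m$. It is mapped into its compact subset $h(K)$. By a conformal map and
Lemma~\ref{lem:disc}(i), $h$ is a strict contraction of $\Sigma$ in the
hyperbolic distance. Hence $|h'(c_m)|<1$, and every orbit that meets $K$
tends to $c_m$. Since $K$ is a neighborhood of $c_m$, no other orbit does.
This proves (i).

The sets $h^{-n}(\overline{V_{t_0}})$ decrease to $J_m$. The $n$th of them
is the disjoint union of the $(m-1)^n$ compact pieces
$\phi_{i_1}\circ\dots\circ\phi_{i_n}(\overline{V_{t_0}})$. By
Lemma~\ref{lem:disc}(i), the diameters of these pieces tend to zero
uniformly. So $J_m$ is homeomorphic to $\{1,\dots,m-1\}^{\mathbb N}$. For
$m=2$, its only point is the second fixed point of $h$. This proves (ii).

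Since $h^{-n}(\infty)\subset h^{-n}(\overline{V_{t_0}})$, the countable
set $X_m\setminus J_m$ accumulates only on $J_m$, and $X_m$ is compact.
Applying Lemma~\ref{lem:disc}(ii) to each composition of $n$ branches
gives
\[
  \mu(h^{-n-1}(V))\le\mu(h^{-n}(V_{t_0}))\le\beta\,\mu(h^{-n}(V)).
\]
Thus $J_m$ and $X_m$ have area zero.

If $|k|^\nu\le1/(4m)$, then $|1-h(k)|\le2/(4m-1)<1/(2\nu)$. By
\eqref{eq:smalldisc}, the rest of the orbit lies in $K$, so
$k\notin X_m$. If $|k|^\nu\ge7m$, the identity $h(k)=h(1/k)/k$ gives
$|h(k)|^\nu\le\sqrt{\ee}/(7m)<1/(4m)$, and again $k\notin X_m$.
\end{proof}

The analysis in~\cite{TYZZ} shows that $J_m$ has no real point for odd $m$
and just one for even $m$. This is why the Cantor set is not seen on the
real line.

\section{Analysis of a multiple root}
\label{sec:root}

\subsection{Conditions on the initial ratio}

For $f(x)=x^m$ we have $k_n=h^n(k_0)$. In this case a pair with $e_0\ne0$
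is regular exactly when $k_0\notin X_m$. The excluded set in the following
theorem therefore cannot be reduced.

\begin{theorem}\label{thm:cone}
For every compact set $L\subset\C\setminus X_m$, there exists
$\delta(L)>0$ such that every pair with $k_0\in L$ and
$0<|e_0|\le\delta(L)$ is regular.
\end{theorem}
\begin{proof}
Choose a closed disc $D\subset\{0<|k|<1\}$, centered at $c_m$, on which
$|h'|\le\theta<1$. The open sets $h^{-N}(\operatorname{int}D)$ increase
with $N$ and cover $L$, so $h^N(L)\subset\operatorname{int}D$ for some
$N$. The compact sets $h^j(L)$, $0\le j\le N$, omit $\infty$ and hence are
bounded.

We may disregard iterations that terminate at $0$. By Lemma~\ref{lem:rec}
and induction on $j\le N$, we have $k_j-h^j(k_0)\to0$ and
$e_{j+1}=O(e_0)$ as $e_0\to0$, uniformly for $k_0\in L$. Thus $k_N\in D$
for small $e_0$. Whenever $k_n\in D$ and $e_n$ is small,
Lemma~\ref{lem:rec} gives
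\[
  |k_{n+1}-c_m|\le\theta|k_n-c_m|+C|e_n|,\qquad
  |e_{n+1}|\le|e_n|\max_{k\in D}|k|,
\]
with a constant $C$. For small $e_0$, the ratios therefore remain in $D$.
It follows that $e_n\to0$ and then $k_n\to c_m$.
\end{proof}

The ratio $k_0$ involves the unknown root. The next condition uses the
residuals instead.

\begin{corollary}\label{cor:test}
There is a neighborhood of $\alpha$ in which every pair with
$|f(x_1)|\le|f(x_0)|/(40m)$ is regular.
\end{corollary}
\begin{proof}
Near $0$ we have $|g(x_0)/g(x_1)|\le5/4$, so $|k_0|^m\le1/(32m)$. Since
$4m\le8^{m-1}$, this implies $|k_0|^{m-1}\le1/(4m)$. By
Theorem~\ref{thm:cantor}(iii), this closed disc misses $X_m$, and
Theorem~\ref{thm:cone} applies.
\end{proof}

\subsection{Convergence from almost all initial values}

The bound $\delta(L)$ may degenerate as $L$ approaches $X_m$. To treat all
ratios together, we perturb the branches $\phi_i$. Put
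\[
  B_i:=\phi_i(\overline{V_{t_2}}),\qquad
  B:=\bigcup_iB_i=h^{-1}(\overline{V_{t_2}}).
\]
The $B_i$ are disjoint compact subsets of
$V_{t_0}\setminus\{0,\infty\}$. Fix $R>1$ with $1/R\le|k|\le R$ on $B$.

The set $\Ch\setminus V$ is a compact subset of $\C\setminus X_m$. By
Theorem~\ref{thm:cone} and Lemma~\ref{lem:rec}, every sufficiently small
$\eta\in(0,\delta_0/R)$ has the following properties.
\begin{enumerate}
\item[(P1)] If $0<|e_n|\le\eta$ and $k_n\notin V$ for some $n$, then the
  initial pair is regular.
\item[(P2)] If $|e|,|ek|\le R\eta$ and $H(e,k)\in V$, then $k\in B$.
\item[(P3)] If $|e|\le\eta$ and $k\in B$, then $H(e,k)\in U$ and
  $|\chi(H(e,k))-\chi(h(k))|<t_2-t_1$.
\end{enumerate}

\begin{lemma}\label{lem:branch}
Let $\xi:V\to\C\setminus\{0\}$ be holomorphic with $|\xi|\le\eta$. For each
$i$ there is an injective holomorphic map $\psi_i:V\to B_i$ such that, for
$k\in B_i$ and $t\in V$,
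\[
  H(\xi(k),k)=t\iff k=\psi_i(t).
\]
As $\eta\to0$, $\psi_i\to\phi_i$ uniformly on $V$ and uniformly in $\xi$.
\end{lemma}
\begin{proof}
Parametrize $B_i$ by $k=\phi_i(\chi^{-1}(\zeta))$, $|\zeta|\le t_2$, and
put $F(\zeta):=\chi(H(\xi(k),k))$. By (P3), $|F(\zeta)-\zeta|<t_2-t_1$. By
Rouch\'e's theorem, $F$ takes each value in $\D_{t_1}$ exactly once,
counting multiplicity. Its inverse yields $\psi_i$. The last assertion
follows from $\psi_i=\phi_i\circ h\circ\psi_i$ and
$\sigma(h(\psi_i(t)),t)\le C_0R\eta$.
\end{proof}

\begin{notation}\label{ntn:words}
Fix $e_0\ne0$. We attach holomorphic maps $\xi_w$ and $\Psi_w$ on $V$ to
certain words $w$ in the letters $1,\dots,m-1$. For the empty word,
$\xi_w\equiv e_0$ and $\Psi_w$ is the identity. Call $w$ \emph{admissible}
if its maps are defined and $M_w:=\sup_V|\xi_w|\le\eta$. In that case,
apply Lemma~\ref{lem:branch} to $\xi_w$, and for each letter $i$ define
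\[
  \Psi_{wi}:=\Psi_w\circ\psi_i,\qquad
  \xi_{wi}(t):=\xi_w(\psi_i(t))\,\psi_i(t).
\]
By induction on the length $n=|w|$, the map $\Psi_w$ is injective, and
\begin{equation}\label{eq:meaning}
  k_0=\Psi_w(t)\quad\Longrightarrow\quad(e_n,k_n)=(\xi_w(t),t).
\end{equation}
\end{notation}

\begin{lemma}\label{lem:words}
There is $\Lambda\ge1$, depending only on $m$, such that the following
bounds hold, where $w$ ranges over the words whose maps are defined:
\[
  M_w\le R^{|w|}|e_0|,\qquad M_w\le\Lambda\inf_V|\xi_w|,\qquad
  \sum_{|w|=n}\mu(\Psi_w(V))\le\beta^n\mu(V).
\]
\end{lemma}
\begin{proof}
In \eqref{eq:meaning} we have $\xi_w(t)=e_0k_0\cdots k_{n-1}$ with all
$k_j\in B$. This gives the first bound.

Let $k_j'$ be the ratios that belong to another point $t'\in V$. The set
$B$ has finite diameter $\Delta$ in the hyperbolic distance of $V$. Every
$\psi_i$ maps $V$ into $V_{t_0}$. By Lemma~\ref{lem:disc}(i), the distance
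from $k_j$ to $k_j'$ is at most $\Delta(t_0/t_1)^{n-1-j}$. Since $\log|k|$
is Lipschitz on $B$, summation over $j$ gives the second bound.

The sets $\Psi_{wi}(V)$ are disjoint subsets of $\Psi_w(V_{t_0})$. By
Lemma~\ref{lem:disc}(ii), their measures sum to at most
$\beta\mu(\Psi_w(V))$. This gives the third bound.
\end{proof}

The next lemma shows that the words keep track of every pair that is not
regular.

\begin{lemma}\label{lem:extend}
Suppose that a pair is not regular, that $k_0\in\Psi_w(V)$ for an
admissible word $w$ of length $n$, and that $|e_nk_n|\le\eta$. Then
$k_n\in B$, and $k_0\in\Psi_{wi}(V)$ for some letter $i$.
\end{lemma}
\begin{proof}
Since $k_n\in V$ and $0\notin V$, we have $0<|e_{n+1}|\le\eta$. Then (P1)
gives $k_{n+1}\in V$, and (P2) gives $k_n\in B_i$ for some $i$. By
\eqref{eq:meaning} and Lemma~\ref{lem:branch}, $k_n=\psi_i(k_{n+1})$.
\end{proof}

We can now prove the main result.

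\begin{theorem}[Convergence at a multiple root]\label{thm:main}
Let $f$ be holomorphic on a connected open set $\Omega$, and let
$\alpha\in\Omega$ be a root of multiplicity $m\ge2$.
\begin{enumerate}
\item[(i)] Let $x_0$ and $x_1$ be independent and uniformly distributed in
  the disc $|x-\alpha|<\epsilon$. Then $(x_0,x_1)$ is regular with
  probability $1-O(\epsilon^\kappa)$ as $\epsilon\to0$, where $\kappa>0$
  depends only on $m$.
\item[(ii)] There exists $\delta>0$ with the following property. For almost
  every $(x_0,x_1)\in\Omega^2$, if all iterates are defined and
  $|x_n-\alpha|\le\delta$ for all large $n$, then $k_n\to c_m$.
\end{enumerate}
In particular, for almost every pair whose iterates converge to $\alpha$,
the convergence is Q-linear with AEC $c_m$.
\end{theorem}
\begin{proof}
(i) Let $N:=\lfloor\log(1/\epsilon)/(2\log R)\rfloor$, and fix $e_0$ with
$0<|e_0|<\epsilon$. For small $\epsilon$, Lemma~\ref{lem:words} shows that
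all words of length at most $N$ are admissible, with
$M_w\le\sqrt\epsilon\le\eta$.

Let $Z$ be the set of $k_0$ for which $|e_0k_0|<\epsilon$ and the pair is
not regular. By (P1) and Lemma~\ref{lem:extend}, $Z\subseteq B$. Given
$k_0\in Z$, write $k_0=\Psi_w(t)$ with $|w|\le N$ as large as possible. If
$|w|<N$, Lemma~\ref{lem:extend} forces $|t|>\eta/\sqrt\epsilon$, where
$t=\infty$ is allowed. Since $\chi(\infty)=0$, this implies
$|\chi(t)|<C\sqrt\epsilon$ for a constant $C$. By
Lemmas~\ref{lem:disc}(ii) and~\ref{lem:words},
\[
  \mu(Z)\le\beta^N\mu(V)
  +\frac{C^2\epsilon}{t_1^2}\sum_{n<N}\beta^n\mu(V)=O(\epsilon^\kappa),
  \qquad\kappa:=\min\Big(1,\frac{\log(1/\beta)}{2\log R}\Big).
\]
On $B$, the measure $\mu$ is comparable to area. So the values
$e_1\in e_0Z$ occupy a fraction $O(\epsilon^\kappa)$ of $\D_\epsilon$,
uniformly in $e_0$. The regular pairs form a Borel set, and Fubini's
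theorem gives (i).

(ii) Put $\delta:=\eta/\Lambda$. Consider a pair that is not regular and
has $0<|e_n|\le\delta$ for all $n$. By (P1), $k_0\in V$. If
$k_0\in\Psi_w(V)$ and $|w|=n$, then $M_w\le\Lambda|e_n|\le\eta$, so $w$ is
admissible and Lemma~\ref{lem:extend} applies. By induction,
\begin{equation}\label{eq:stay}
  k_n\in B\quad\text{and}\quad k_0\in\bigcup_{|w|=n}\Psi_w(V)
  \qquad\text{for all }n.
\end{equation}
For each $e_0$, Lemma~\ref{lem:words} shows that such $k_0$ form a null
set. By Fubini's theorem, these pairs form a null set in $\C^2$. Applying
Lemma~\ref{lem:null} to it proves (ii).
\end{proof}

\subsection{The exceptional sequences}

For double and triple roots, the null set in Theorem~\ref{thm:main}(ii) is
needed only to exclude termination.

\begin{theorem}\label{thm:small}
If $m\in\{2,3\}$, there exists $\delta>0$ such that $k_n\to c_m$ for every
infinite secant sequence with $0<|e_n|\le\delta$ for all $n$.
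\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:expand}
  |k\,h(k)|>1\qquad\text{for all }k\in J_m .
\end{equation}
For $m=2$, this follows from Theorem~\ref{thm:cantor}(ii). Let $m=3$.
Since $1/h(k)=k+1/(1+k)$, the closed right half-plane is mapped into the
open one, where all orbits tend to $c_3$ by the Schwarz lemma. So
$\re k<0$ on $J_3$.

For $k\in J_3$, put $u:=1/k$, $u':=1/h(k)$, and $\omega:=u+u^2$. Then
$u'=1+1/\omega$. The inequality $\re u'<0$ means
$|\omega+\frac12|<\frac12$, and hence
$|u+\frac12|^2=|\omega+\frac14|<\frac34$. As $h(k)\in J_3$, we also have
$|u'+\frac12|^2<\frac34$, which is equivalent to $3|u'|^2<|u'-1|^2$.
Therefore
\[
  |1+\omega|=\Big|\frac{u'}{u'-1}\Big|<\frac1{\sqrt3}.
\]
Now write $y:=1+u=r\ee^{\ii\theta}$. Then $1+\omega=1-y+y^2$, and
\[
  |1-y+y^2|^2=\Big(2r\cos\theta-\frac{1+r^2}{2}\Big)^2+\frac34(1-r^2)^2 .
\]
The left side is below $1/3$, so $r^2>1/3$. Consequently
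$|uu'|=|1+\omega|/|y|<1$, which is \eqref{eq:expand}.

Suppose that the theorem fails. Then there are sequences, not regular,
with $\sup_n|e_n|$ arbitrarily small. By \eqref{eq:stay}, their ratios lie
in $B$. After dropping initial terms, we may assume that each has
$\sup_n|e_n|\le2|e_0|$. Pass to a subsequence along which $k_0\to k_*$. By
Lemma~\ref{lem:rec}, $k_n\to h^n(k_*)\in B$ for each $n$. Thus
$k_*\in J_m$, and $\prod_{j<n}|h^j(k_*)|\le2$ for all $n$. This
contradicts \eqref{eq:expand} and the compactness of $J_m$.
\end{proof}

From $m=4$ on, the fixed point in Example~\ref{ex:four} always has a
counterpart.

\begin{lemma}\label{lem:fixed}
If $m\ge4$, then $h$ has fixed points $a,b\in J_m$ with $|a|<1<|b|$.
\end{lemma}
\begin{proof}
For $0\le\theta\le2\pi/3$, we have $|1+r\ee^{\ii\theta}|\ge\sqrt3/2$. So
the derivative of $\log(r^{m-1}|1+r\ee^{\ii\theta}|)$ with respect to
$\log r$ is at least $m-2/\sqrt3>0$. Hence $|k^{m-1}(1+k)|=1$ defines a
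continuous arc $k=r(\theta)\ee^{\ii\theta}$ from $c_m$ to
$\ee^{2\pi\ii/3}$, with $r(\theta)<1$ for $\theta<2\pi/3$. Along the arc,
the argument of $k^{m-1}(1+k)$ goes from $0$ to $(2m-1)\pi/3>2\pi$. This
gives a nonreal solution $a$ of \eqref{eq:char} with $|a|<1$. The moduli of
all solutions have product $1$, so another solution has $|b|>1$. Both lie
in $J_m$ by Theorem~\ref{thm:cantor}(i).
\end{proof}

By switching between these two fixed points, we can steer the error.

\begin{theorem}\label{thm:large}
If $m\ge4$, there are constants $\lambda,C>1$ and $\rho>0$ with the
following property. For every sequence $\rho_n\in(0,\rho]$ with
$1/\lambda\le\rho_{n+1}/\rho_n\le\lambda$, some secant sequence satisfies
\[
  \rho_n/C\le|e_n|\le C\rho_n\qquad\text{for all }n\ge0 .
\]
\end{theorem}
\begin{proof}
Take $a\in B_i$ and $b\in B_j$ from Lemma~\ref{lem:fixed}, and choose
$\lambda>1$ with $|a|<1/\lambda$ and $|b|>\lambda$. The iterates
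$\phi_i^n$ and $\phi_j^n$ converge uniformly on $V$ to $a$ and $b$. So
there is $N$ such that, on $V$,
\[
  \prod_{n=1}^N|\phi_i^n|<\tfrac12\lambda^{-N},\qquad
  \prod_{n=1}^N|\phi_j^n|>2\Lambda\lambda^{N}.
\]
By Lemmas~\ref{lem:branch} and~\ref{lem:words}, we may decrease $\eta$ so
that the following holds as long as the words stay admissible. Appending
$N$ letters $i$ multiplies $M_w$ by at most $\lambda^{-N}$. Appending $N$
letters $j$ multiplies it by at least $\lambda^N$. Any single letter
multiplies it by a factor in $[(R\Lambda)^{-1},R]$.

Put $Q:=(R\Lambda\lambda)^N$, $\rho:=\eta/Q^2$, and $e_0:=\rho_0$. Starting
from the empty word, append $N$ letters $i$ if $M_w/\rho_{|w|}\ge1$, and
$N$ letters $j$ otherwise. Over such a block, the quotient
$M_w/\rho_{|w|}$ changes by a factor in $[1/Q,Q]$. It does not increase in
the first case and does not decrease in the second. It therefore lies in
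$[1/Q,Q]$ at the ends of the blocks, and in $[Q^{-2},Q^2]$ throughout. In
particular, all these words are admissible.

Since $\Psi_{wl}(V)\subseteq\Psi_w(B)\subseteq\Psi_w(V)$ for each letter
$l$, the compact sets $\Psi_w(B)$ are nested along the construction.
Choose $k_0$ in their intersection. By \eqref{eq:meaning},
$M_w/\Lambda\le|e_{|w|}|\le M_w$, so the claim holds with $C=\Lambda Q^2$.
\end{proof}

A constant $\rho_n$ gives a sequence that stays as close to $\alpha$ as we
like without converging to it. The choice $\rho_n=\rho/\log(n+n_0)$, with
$n_0$ large, gives sublinear convergence. If $\rho_n^{1/n}$ oscillates
between two numbers in $(1/\lambda,1)$, the convergence is R-linear but
not Q-linear. Thus the distinction between these two notions, stressed
in~\cite{TYZZ}, occurs in the secant method itself.

\subsection{Convergence from almost every pair in the plane}

We turn to polynomials, with no assumption on the multiplicities. The
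obstruction used below is the three-cycle through a critical point and
$\infty$, which is known from~\cite{BF,GJ1}. We include a short proof that
also covers complex and degenerate critical points.

\begin{theorem}\label{thm:poly}
Let $f$ be a complex polynomial of degree $d\ge1$. The secant method
terminates at or converges to a root for almost every $(x_0,x_1)\in\C^2$
if and only if $d\le2$ or $f$ has only one distinct root.
\end{theorem}
\begin{proof}
Sufficiency: The case $d=1$ is trivial. If $f$ has a single root of
multiplicity $d\ge2$, then $k_n=h_d^n(k_0)$, and Theorem~\ref{thm:cantor}
applies. If $d=2$ and the roots are $\alpha\ne\alpha'$, then
$z_n:=(x_n-\alpha)/(x_n-\alpha')$ satisfies the classical relation
$z_{n+1}=z_nz_{n-1}$. Hence $\log|z_n|$ tends to $+\infty$ or $-\infty$
unless $\log|z_0|+\frac{1+\sqrt5}2\log|z_1|=0$. This condition defines a
null set, and so does breakdown, by Lemma~\ref{lem:null}.

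Necessity: Let $d\ge3$, and let $f$ have at least two distinct roots. At
most $d-2$ zeros of $f'$, counted with multiplicity, are roots of $f$. So
after a translation and a scaling,
\[
  f(x)=1+ax^{r+1}+O(x^{r+2}),\qquad a\ne0,\quad r\ge1 .
\]
For $(x,y)$ near $(0,0)$ with $f[x,y]\ne0$, let $X,x',y'$ be the next
three iterates. The secant step is symmetric in its two arguments, so
\[
  \frac1X=\frac{f[x,y]}{yf[x,y]-f(y)},\qquad
  x'=y-\frac{f(y)}{f[X,y]},\qquad y'=x'-\frac{f(x')}{f[X,x']}.
\]
The function $X^{d-1}/f[X,z]$ is holomorphic and nonzero in the variables
$(1/X,z)$ near $(0,0)$. Consequently
\[
  x'=y+A_1(x,y)f[x,y]^{d-1},\qquad y'=x'+A_2(x,y)f[x,y]^{d-1},
\]
where $A_1,A_2$ are holomorphic and $A_1(0,0)=A_2(0,0)\ne0$.

Put $q:=r(d-1)\ge2$. On a thin cone $|x-y|<\theta|y|$, we have
$f[x,y]=(r+1)ay^r(1+O(\theta+|y|))$. Thus, for a constant $A\ne0$,
\[
  y'=y+Ay^q\big(1+O(\theta+|y|)\big),\qquad x'-y'=O(|y|^q).
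\]
In the coordinate $Y:=-1/((q-1)Ay^{q-1})$, the first relation reads
$Y'=Y+1+O(\theta+|y|)$. Choose $\theta$ small and then $T$ large. The
nonempty open set $\{|x-y|<\theta|y|,\ \re Y>T\}$ is mapped into itself by
three steps, and $\re Y$ grows by at least $1/2$ each time. On this set
$x_{3n+1}\to0$, which is not a root.
\end{proof}

\section{Analysis of methods with more memory}
\label{sec:memory}

The maps $h_m$ also govern iterations that interpolate more than two
points.

\begin{definition}\label{def:method}
Let $S$ be a set of $r\ge1$ integer pairs $(a,b)$ with $a\ge0$ and $b\ge1$.
Assume that $(a-1,b)\in S$ whenever $(a,b)\in S$ and $a\ge1$. The
\emph{interpolation method of type $S$} determines $x_{n+1}$, together with
coefficients $A_{ab}$, from the linear equations
\begin{equation}\label{eq:method}
  x_{n+1}-x+\sum_{(a,b)\in S}A_{ab}\,x^af(x)^b=0,
  \qquad x=x_{n-r},\dots,x_n .
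\end{equation}
Repeated nodes are understood in the sense of Hermite interpolation.
\end{definition}

Such a method commutes with affine changes of $x$, and it is unchanged when
$f$ is multiplied by a nonzero constant. The type $\{(0,1)\}$ is the secant
method. The type $\{(0,1),\dots,(0,r)\}$ is inverse polynomial
interpolation of degree $r$~\cite{Traub}. The type
$\{(0,1),\dots,(r-1,1)\}$ is rational interpolation with a linear
numerator~\cite{JN,Larkin}. All three satisfy the hypothesis on $S$ in the
next theorem for every $m$.

\begin{theorem}\label{thm:memory}
Let $f$ be holomorphic near a root of multiplicity $m\ge2$. Suppose that
the $r$ numbers $a+mb$, $(a,b)\in S$, are distinct, and let $E$ be their
set. Then
\begin{equation}\label{eq:product}
  c=\prod_{\ell\in E}h_\ell(c)
\end{equation}
has a unique solution $c\in(0,1)$. For every vector in $(0,\infty)^r$,
there are a neighborhood $\mathcal N\subset\C^r$ of it and $\delta>0$ with
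the following property. If $(k_0,\dots,k_{r-1})\in\mathcal N$ and
$0<|e_0|\le\delta$, then the method of type $S$ is well defined and
$k_n\to c$.
\end{theorem}

The monotonicity in Step 1 below is a case of the monotonicity of ratios of
Schur polynomials due to Khare and Tao~\cite{KT}. We derive it from
Descartes' rule of signs.

\begin{proof}
From
\begin{equation}\label{eq:mono}
  1-h_\ell(k)=\big(1+k^{-1}+\dots+k^{1-\ell}\big)^{-1},
\end{equation}
each $h_\ell$ decreases on $[0,1]$ from $1$ to $1-1/\ell$. So
\eqref{eq:product} has a unique solution. In Steps 1--3 we take
$f(x)=x^m$.

\emph{Step 1: monotonicity.} By Descartes' rule, a nonzero combination of
$1$ and the powers $x^\ell$, $\ell\in E$, has at most $r$ positive zeros,
counted with multiplicity. Hence \eqref{eq:method} is uniquely solvable for
positive nodes $z_0,\dots,z_r$. Denote the new point by
$\Phi(z_0,\dots,z_r)$. Writing the equations with divided differences
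shows that $\Phi$ is analytic. It is also symmetric and homogeneous of
degree one.

The polynomial $P(x):=\Phi-x+\sum_\ell A_\ell x^\ell$ has $r+2$ terms and
$r+1$ positive zeros. Its coefficients therefore alternate strictly in
sign. So $\Phi>0$, and $P$ has no further positive zero.

Let $z_0<\dots<z_r$, and let $L_i$ be the Lagrange basis of
$\operatorname{span}\{1,x^\ell:\ell\in E\}$ at these nodes. Differentiating
the equations $P(z_j)=0$ gives
\[
  \partial\Phi/\partial z_i=-P'(z_i)L_i(0).
\]
Here $P'(z_i)$ has sign $(-1)^{i+1}$. By Descartes' rule, $L_i(0)\neq0$,
and the only positive zeros of $L_i$ are simple zeros at the other nodes.
So $L_i(0)$ has sign $(-1)^i$, and the derivative is positive at distinct
nodes. By continuity, $\Phi$ is strictly increasing in each variable on
$(0,\infty)^{r+1}$.

\emph{Step 2: convergence from positive nodes.} For $z_i=c^i$, the two
determinants in Cramer's rule for $\Phi$ are Vandermonde determinants.
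Their quotient is
\[
  \Phi(1,c,\dots,c^r)=\prod_{\ell\in E}\frac{c^\ell-c}{c^\ell-1}
  =c^r\prod_{\ell\in E}h_\ell(c)=c^{r+1}.
\]
Thus $y_n:=x_n/c^n$ satisfies $y_{n+1}=G(y_{n-r},\dots,y_n)$, where $G$ is
continuous, is strictly increasing in each variable, and has
$G(y,\dots,y)=y$.

The minimum of the window $(y_{n-r},\dots,y_n)$ is nondecreasing. Its
maximum is nonincreasing, with some limit $M>0$. Any limit point of the
windows generates a sequence all of whose window maxima equal $M$. If an
entry of this limit point were below $M$, then every later term would be
below $M$, which is impossible. Hence $y_n\to M$ and $k_n\to c$.

\emph{Step 3: stability.} At $(1,\dots,1)$, the partial derivatives
$w_0,\dots,w_r$ of $G$ are positive and sum to $1$. The polynomial
$z^{r+1}-\sum_iw_iz^i$ therefore has the simple root $1$, and its other
roots lie in $\D_1$. The root $1$ corresponds to a common scaling of the
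nodes. The other roots are the eigenvalues at $(c,\dots,c)$ of the induced
map on vectors of $r$ consecutive ratios. So this fixed point is
attracting in $\C^r$.

\emph{Step 4: general $f$.} Scaling $x$ by $e=e_{n-r}$, and $f$ by a
constant, replaces $f$ with $z^mg(ez)/g(0)$. Hence the next vector of
ratios is a holomorphic function of $e$ and the current vector, near
$\{0\}\times(0,\infty)^r$. At $e=0$ it is the map of Steps 2 and 3.

Take a small ball $D$ about $(c,\dots,c)$, in a norm for which this map is
a contraction on $D$. By Step 2, the given positive vector enters the
interior of $D$ after finitely many steps. By continuity, so do all nearby
vectors when $e_0$ is small. The two inequalities at the end of the proof
of Theorem~\ref{thm:cone} then hold in this norm, and they give $e_n\to0$
and $k_n\to c$.
\end{proof}

Each of these methods uses one new function value per step. Its efficiency
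at a multiple root is therefore measured by $-\log c$.

\begin{corollary}\label{cor:eff}
Let $c$ be the AEC in Theorem~\ref{thm:memory}.
\begin{enumerate}
\item[(i)] Among the types covered by that theorem, for given $m$ and $r$,
  rational interpolation with a linear numerator has the smallest $c$.
  This value solves $c(1-c^{m+r-1})=1-c^{m-1}$.
\item[(ii)] For fixed $S$, we have $-m\log c\to\tau$ as $m\to\infty$, where
  $\tau>0$ solves $\sum_{(a,b)\in S}(\ee^{b\tau}-1)^{-1}=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:mono}, $h_\ell(k)$ increases with $\ell$ for $0<k<1$. The
elements of $E$ are distinct integers that are at least $m$. So the product
in \eqref{eq:product} is smallest for $E=\{m,\dots,m+r-1\}$, where it
telescopes. This proves (i).

For fixed $t>0$ and $k=\ee^{-t/m}$, the formula
$1-h_\ell(k)=k^{\ell-1}(1-k)/(1-k^\ell)$ gives
\[
  m\log\Big(k^{-1}\prod_{\ell\in E}h_\ell(k)\Big)\longrightarrow
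  t\Big(1-\sum_{(a,b)\in S}\frac1{\ee^{bt}-1}\Big).
\]
The left side increases with $t$ and vanishes at $t=-m\log c$. The right
side changes sign exactly at $\tau$. This proves (ii).
\end{proof}

The secant method has $\tau=\log2$. Inverse polynomial interpolation has
$\tau<1$ in every degree, because
$\sum_{b\ge1}(\ee^b-1)^{-1}\le\ee/(\ee-1)^2<1$. Rational interpolation has
$\tau=\log(r+1)$. Thus, as $m\to\infty$, the gain in efficiency over the
secant method stays below $1.45$ for inverse polynomial interpolation, and
it tends to $\log_2(r+1)$ for rational interpolation.

\section{Conclusion}
\label{sec:conclusion}

For holomorphic functions, the constant $c_m$ describes almost every secant
sequence that converges to a root of multiplicity $m\ge2$. A random pair in
a shrinking disc about the root produces such a sequence with probability
tending to one. Both facts rest on one explicit invariant set, which
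contains all critical values of the ratio map. The exceptions are
negligible in measure, but from $m=4$ on they include sublinear and
nonconvergent sequences arbitrarily near the root.

We have not determined the best exponent $\kappa$ in
Theorem~\ref{thm:main}. For methods with more memory, our result covers
only initial errors close to a common ray. Whether those methods also
converge from almost all nearby complex initial values is not settled here.

\end{document}
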